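\documentclass[preprint,a4paper,11pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}
\newcommand{\cP}{\mathcal P}\newcommand{\cN}{\mathcal N}\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}\newcommand{\cH}{\mathcal H}\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}\newcommand{\re}{\operatorname{Re}}

\begin{document}
\begin{frontmatter}

\title{Network Utility Maximization over FIFO Queues:\\
Convergence without Slowdown and Its Exponential Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
User-network decomposition algorithms usually rely on a network that equilibrates instantly, or on step sizes that shrink to zero. We study network utility maximization without either device, in the fluid model of first-in first-out (FIFO) queues with heterogeneous propagation delays. We give a time-invariant end-to-end algorithm whose sending rates converge to the exact optimum from every initial state, on every topology. Its gains depend only on a bound $M$ on the number of hops and on two time constants that delimit the operating range. The algorithm replaces the decreasing step size by a fixed mixture of constant step sizes, and its response time is exponential in $M$. We show that this price is unavoidable. A time-invariant protocol with round-trip time $\tau$ and demand elasticity $\eta_0$ that is linearly stable on all rings of identical $M$-hop users has response time at least $\tau(\eta_0/18)^{M/2}$. Response time $(M+2)\tau(5\eta_0)^{M/2+1}$ suffices for linear stability on all $M$-hop networks. If the number of hops is unbounded, no such protocol is both proportionally fair and linearly stable.
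\end{abstract}
\end{frontmatter}

\section{Introduction and the main results}

\subsection{Background}

Finitely many users share a finite set of links. Link $l$ has capacity $c_l>0$. User $e$ has a fixed route of distinct links, and we write $l\in e$ or $e\ni l$ if the route contains $l$. The utility $w_e$ is increasing, strictly concave and continuously differentiable on $(0,\infty)$. The system problem of Kelly \cite{Kelly} and Kelly, Maulloo and Tan \cite{KMT} is
\begin{equation}\label{system}
\max_{x\ge0}\ \sum_e w_e(x_e)\quad\text{subject to}\quad\sum_{e\ni l}x_e\le c_l\ \text{ for all } l .
\end{equation}
We assume that its solution $x^\star$ has positive coordinates. There are then prices $\mu^\star_l\ge0$, zero on unsaturated links, with $w_e'(x_e^\star)=\sum_{l\in e}\mu_l^\star$.

Akhil and Sundaresan \cite{AS} solve (\ref{system}) by repeatedly moving towards a weighted proportionally fair allocation, with step size $1/(k+1)$. They show by an example that a constant step size can fail. They also suggest that no central solver is needed, since window flow control lets the queues compute the fair allocation \cite{MW}. To examine this suggestion we need a model in which the queues have their own dynamics.

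Data is a fluid. User $e$ sends at rate $x_e(t)$, the data visits the links of the route in order, and acknowledgements return at rate $a_e(t)$. Each \emph{leg} of this loop (source to first link, link to next link, last link back to the source) is a fixed positive delay. These delays add up to $d_e$. Data of user $e$ enters link $l$ at rate $u_{el}$ and leaves at rate $v_{el}$; the totals over users are $u_l$ and $v_l$. The queueing delay is $q_l\ge0$, so the backlog is $c_lq_l$. For almost every $t$,
\begin{gather}
c_l\dot q_l=u_l-v_l,\qquad v_l\le c_l,\qquad v_l=c_l\ \text{ if }q_l>0,\label{queue}\\
\int_0^tu_{el}(r)\,dr=\int_{q_l(0)}^{t+q_l(t)}v_{el}(r)\,dr .\label{fifo}
\end{gather}
Equation (\ref{fifo}) is the FIFO rule. The amount $I_e$ of unacknowledged data satisfies $\dot I_e=x_e-a_e$. The initial contents of the legs and queues are given by arbitrary bounded measurable nonnegative rates. Links send no signals to users.

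\subsection{Two issues and the motivation for this work}

Two issues arise when a decomposition algorithm is run on such a network.
\begin{itemize}
\item The network update takes time. Feedback delays depend on the queues, and each queue reshapes the traffic that reaches the next one.
\item An algorithm whose step size tends to zero reacts ever more slowly to arrivals and departures of other users. A congestion control protocol should be time-invariant.
\end{itemize}
One might try a small constant step size and a separation of time scales. But the settling time of the queues has no bound in terms of round-trip times. If two links in series have nearly equal capacities, a backlog takes arbitrarily long to move from one to the other. We therefore ask whether one time-invariant rule can solve (\ref{system}) on all topologies, and how responsive such a rule can be.

\subsection{Most relevant related works}

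Mo and Walrand \cite{MW} and Massouli\'e and Roberts \cite{MR} identified the equilibrium of a FIFO network with fixed windows. The window algorithms of \cite{MW} and of La and Anantharam \cite{LA} are analyzed with the network always at that equilibrium.

A second line of work keeps the feedback delays, but treats them as constants and lets every link see the delayed source rates. It includes local stability conditions \cite{JT,Vin} and global ones \cite{YDS}. The closest result is that of Paganini, Wang, Doyle and Low \cite{PWDL}. They obtain local stability for general utilities on every topology, given bounds on the round-trip times and on the number of bottlenecks of a route. There it suffices to divide the gain by that number.

Both simplifications hide instabilities. Andrews and Slivkins \cite{AnSl} construct oscillations caused by the reshaping of traffic in queues. Tang et al.\ \cite{Tang} find new unstable modes of window flow control, including FAST TCP \cite{FAST}, in a detailed model of queue dynamics. We know of no published global convergence theorem for an adaptive protocol that solves (\ref{system}) on general networks obeying (\ref{queue})--(\ref{fifo}), and of no lower bound on response time in terms of the hop count. The trade-offs in \cite{Contracts} concern steady states.

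We borrow several tools. The entropy of Section \ref{sec:entropy} adapts Bramson's functional for open FIFO networks \cite{Bramson}; see \cite{ADW} for closed networks. Walton \cite{Walton} studied the stationary behavior of sources whose rate is a function of the data in flight. The multiplier of Section \ref{sec:mult} is of Zames--Falb type \cite{ZF}. Rotating the time derivative by a small angle is an idea of Kaplan \cite{Kaplan}, and filters of nearly constant phase go back to Bode \cite{Bode}.

\subsection{The main results}

Fix an integer $M$ and times $0<\theta\le\rho$. User $e$ knows $w_e$ and $d_e$ and has a maximum window $W_e>0$. We assume the following.
\begin{itemize}
\item[(A1)] Every route has at most $M$ links.
\item[(A2)] $d_e+\sum_{l\in e}c_l^{-1}\sum_{e'\ni l}W_{e'}\le\rho$ for all $e$. Thus $\rho$ bounds the round-trip times.
\item[(A3)] The function $W_e/y-d_e-w_e'(y)$ is nonincreasing on $[W_e/(2\rho),W_e/\theta]$, and its value at $x_e^\star$ lies in $[\theta,\rho]$.
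\end{itemize}
For $w_e=p_e\log x$, the monotonicity in (A3) says that $W_e\ge p_e$. More generally, suppose the utilities are $C^2$ and each user can guess $x_e^\star$ within a factor $F$. Taking $W_e$ to be a large common multiple of the guess then meets (A2) and (A3) with $\rho/\theta=O(MF^2)$.

Let $f_e$ be the function in (A3) with its values truncated to $[\theta,\rho]$, extended continuously by constants outside $[W_e/(2\rho),W_e/\theta]$. For $0<\alpha<1$ and $\gamma>0$, define a probability law on step sizes $\kappa\in(0,\gamma)$ and a probability density on $(0,\infty)$ by
\begin{equation}\label{kernel}
\nu_\alpha(d\kappa)=\frac{\sin\pi\alpha}{\pi}\,\kappa^{\alpha-1}(\gamma-\kappa)^{-\alpha}d\kappa,
\qquad p(r)=\int\kappa e^{-\kappa r}\,\nu_\alpha(d\kappa).
\end{equation}
Write $\cP\psi(t)=\int_0^\infty p(r)\psi(t-r)\,dr$. Thus $\cP$ forms the running average with each constant step size $\kappa$ and mixes the results.

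\begin{algorithm}\label{alg}
Each user $e$ does the following.
\begin{enumerate}
\item Initialization: take any state with $I_e(0)<W_e$ and any measurable memory $F_e:(-\infty,0)\to[\theta,\rho]$.
\item Sending rule: send at rate $x_e(t)=(W_e-I_e(t))/b_e(t)$.
\item User update: record $F_e(t)=f_e(x_e(t))$ and set $b_e=\cP F_e$.
\end{enumerate}
\end{algorithm}

The user holds each unit of free window for a mean time $b_e$. The value $f_e(y)$ is the holding time that yields rate $y$ when the queueing delay is $w_e'(y)$.

\begin{thm}\label{thm:global}
There is an absolute constant $C_0$ with the following property. Let
\[
\alpha=\frac1{160M},\qquad 0<\gamma\le\frac1\rho\Big(\frac{\theta}{2M\rho}\Big)^{C_0}.
\]
On every network satisfying (A1)--(A3), and from every initial state, Algorithm \ref{alg} gives $x_e(t)\to x_e^\star$ and $\sum_{l\in e}q_l(t)\to w_e'(x_e^\star)$ for all $e$.
\end{thm}

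The second result concerns arbitrary protocols. All that an end-to-end user observes is determined by its own past and by $R(t)$, the round-trip time of the data acknowledged at time $t$. Consider a time-invariant protocol at an operating point with rate $x$ and round-trip time $\tau=d+\lambda$, where $\lambda>0$ is the queueing delay. In Laplace transforms, its linearization is
\begin{equation}\label{response}
\frac{\delta x}{x}=-\eta(s)\,\frac{\delta R}{\tau}.
\end{equation}

\begin{defn}
A \emph{response} is a function $\eta$ that is meromorphic in $\re s>0$, real on the real axis, satisfies $|\eta(s)|\le e^{o(s)}$ as $s\to+\infty$ (causality), and tends to a finite limit $\eta_0>0$ as $s\downarrow0$. Its \emph{response time} is
\[
T_\eta=\inf\{T\ge\tau:\ \eta(1/T)\ge\eta_0/2\}.
\]
An equilibrium is \emph{linearly stable} if the linearized equations have no solution with nonzero queue perturbations proportional to $e^{st}$, $\re s>0$.
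\end{defn}

Here $\eta(1/T)$ is the exponentially weighted mean of the step response over the horizon $T$. The limit $\eta_0$ is the elasticity of the equilibrium rate. A protocol that solves (\ref{system}) has $R=d+w'(x)$ in equilibrium, so $\eta_0=\tau/(x|w''(x)|)$. For proportional fairness, $\eta_0=\tau/\lambda>1$.

\begin{thm}\label{thm:speed}
Let $M\ge3$.
\begin{enumerate}
\item[(a)] Suppose a protocol is linearly stable on every ring of identical users that have $M$-hop routes and the given operating point. Then
\[
T_\eta\ge\tau\,(\eta_0/18)^{M/2}.
\]
If it is stable on these rings for arbitrarily large $M$, then $\eta_0\le1$.
\item[(b)] There is a protocol, using only $M$ and the user's own utility, $d$ and $\tau$, for which
\[
T_\eta\le(M+2)\,\tau\,(5\eta_0)^{M/2+1}\qquad\text{whenever }\eta_0\ge1 .
\]
It is linearly stable on every network satisfying (A1), with arbitrarily heterogeneous users, at every equilibrium whose saturated links have nonempty queues.
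\end{enumerate}
\end{thm}

\subsection{How the two issues are resolved}

Theorem \ref{thm:global} holds for the full dynamics (\ref{queue})--(\ref{fifo}), and Algorithm \ref{alg} is time-invariant. Given $M,\theta,\rho$, its gains do not depend on the number of users or links, the topology, the capacities or the settling time of the queues. The limit is the optimum of (\ref{system}) itself. Links never forward more than their capacity, and (A2) bounds all delays at all times.

Theorem \ref{thm:speed} gives the cost. Small queueing delay means large elasticity, and each further hop multiplies the response time by about $\sqrt{\eta_0}$. For example, take proportional fairness, ten-hop routes, and queueing delay equal to one percent of the round-trip time. Then linear stability forces a response time above $5000$ round trips.

\subsection{Nontriviality of the contribution}

1) \emph{The role of long memory}: A single small step size produces a phase lag close to $\pi/2$ when $\eta_0$ is large. Lemma \ref{lem:sector} shows that FIFO rings tolerate a lag of only about $\pi/M$. The mixture (\ref{kernel}) spreads a small lag over many time scales.

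2) \emph{Uniformity of the proof}: The queues may be slower than any of the step sizes we could choose in advance. The proof therefore treats all time scales together, through one multiplier. This multiplier must be compatible with empty queues, nonlinear utilities and state-dependent delays.

3) \emph{Generality of the lower bound}: Theorem \ref{thm:speed}(a) assumes nothing about the form or order of the protocol. It uses neither cross traffic nor unequal round-trip times.

\subsection{Organization}

Section \ref{sec:conv} proves Theorem \ref{thm:global}, and Section \ref{sec:speed} proves Theorem \ref{thm:speed}. Section \ref{sec:concl} states the limits of the results. A root count needed for the lower bound is in \ref{app:roots}.

\section{Proof of Convergence}\label{sec:conv}

We first derive an exact entropy identity and construct a multiplier $\cM$. We then bound the correlation between the rates and $\cM$ applied to the round-trip times in two ways: from below using the network, and from above using the users. Comparing the bounds shows that the total entropy dissipation is finite. A convexity argument then identifies the limit.

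Choose the unit of time so that $\rho=1$, and assume $\gamma\le1/2$. On an interval shorter than every leg, the rates $a_e$ and $u_{el}$ are determined by the past, and $(I_e,b_e)$ solves a Volterra equation with Lipschitz data. Hence there is a unique solution for all $t\ge0$. Since
\begin{equation}\label{pacer}
\frac{d}{dt}(b_ex_e)=a_e-x_e,\qquad\theta\le b_e\le1,
\end{equation}
we have $0<x_e\le W_e/\theta$ and $I_e<W_e$. All rates are bounded, and $x_e,b_e,q_l$ are Lipschitz. By (A2), $c_lq_l\le\sum_{e\ni l}W_e\le c_l$, and every round trip takes at most one unit of time. Define
\[
\tau_e=d_e+\sum_{l\in e}q_l,\qquad y_e=\frac{W_e}{b_e+\tau_e}\in\Big[\frac{W_e}2,\frac{W_e}\theta\Big],\qquad m_e(y)=\frac{W_e}y-f_e(y).
\]
On this interval $m_e$ is the median of $W_e/y-1$, $d_e+w_e'(y)$ and $W_e/y-\theta$, so it is strictly decreasing. Since $f_e$ is nonincreasing and $f_e+m_e=W_e/y$, the function $f_e$ is $(4/W_e)$-Lipschitz.

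By (A3), the constants $x_e^\star$, $\mu_l^\star$, $\tau_e^\star=d_e+w_e'(x_e^\star)$ and $b_e^\star=W_e/x_e^\star-\tau_e^\star$ form an equilibrium. It obeys the bounds above, because $c_l\mu_l^\star=\sum_{e\ni l}x_e^\star\mu_l^\star\le\sum_{e\ni l}W_e$. In particular $f_e(x_e^\star)=b_e^\star$ and $m_e(x_e^\star)=\tau_e^\star$.

\subsection{Entropy and data in flight}\label{sec:entropy}

Let $\phi(a)=a\log a-a$ and $h(a|b)=a\log(a/b)-a+b$. Recall that
\begin{equation}\label{pinsker}
(a-b)^2\le2(a+b)\,h(a|b).
\end{equation}
The \emph{dissipation} is $\cD=\sum_eh(a_e|x_e)+\sum_lc_l\,h(1+\dot q_l|1)\ge0$.

\begin{lemma}\label{lem:entropy}
There is a bounded, locally absolutely continuous function $S$ with $\dot S=-\cD-\sum_ex_e\dot b_e$.
\end{lemma}
\begin{proof}
Let $S$ be the sum of the following terms.

A leg of delay $\delta$ with input rate $k$ contributes $\int_{t-\delta}^t\phi(k)$. Its derivative is $\phi(\text{input})-\phi(\text{output})$.

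Link $l$ contributes $c_lq_l+\int_t^{t+q_l}\sum_e\phi(v_{el})$. By (\ref{fifo}), $v_{el}(t+q_l)(1+\dot q_l)=u_{el}(t)$ almost everywhere. So the derivative is
\[
\sum_e\big(\phi(u_{el})-\phi(v_{el})\big)-u_l\log(1+\dot q_l)+c_l\dot q_l ,
\]
with $0\log0=0$. Almost everywhere, either $u_l=c_l(1+\dot q_l)$ or $\dot q_l=0$. In both cases the last two terms equal $-c_lh(1+\dot q_l|1)$.

User $e$ contributes $b_e\phi(x_e)$. By (\ref{pacer}), its derivative is $(a_e-x_e)\log x_e-x_e\dot b_e$.

Along route $e$ the $\phi$-terms telescope to $\phi(x_e)-\phi(a_e)$. Finally, $\phi(x)-\phi(a)+(a-x)\log x=-h(a|x)$.
\end{proof}

Write $\psi^\sharp(t)=\int_{t-1}^t|\psi|$, and define the local variations
\[
V_l=(\dot q_l)^\sharp,\qquad Z_e=(\dot x_e)^\sharp+W_e\sum_{l\in e}V_l .
\]
Let $I_{el}$ be the amount of data of user $e$ that has been sent and has not yet left link $l$. Let $\tau_{el}(t)$ be the propagation delay from the source to $l$, plus the sum of $q_k(t)$ over the links $k$ of the route up to and including $l$. With $J_l=\sum_{e\ni l}I_{el}$, we have
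\begin{equation}\label{balance}
v_l=\sum_{e\ni l}x_e-\dot J_l,\qquad0\le J_l\le c_l .
\end{equation}

\begin{lemma}\label{lem:local}
For $t\ge1$, $\ |I_{el}-x_e\tau_{el}|\le Z_e/\theta$ and $|x_e-y_e|\le Z_e/\theta^2$.
\end{lemma}
\begin{proof}
The time at which data leaves $l$ is a continuous nondecreasing function of its sending time, and exceeds it by at most $1$. So data sent at some $r\in[t-1,t]$ leaves $l$ at time $t$, and $I_{el}(t)=\int_r^tx_e$. This data met each queue at a time in $[t-1,t]$. Hence $|t-r-\tau_{el}(t)|\le\sum_{k\in e}V_k(t)$, and the first bound follows. The same argument for the whole loop gives $|I_e-x_e\tau_e|\le Z_e/\theta$. The second bound follows from $(b_e+\tau_e)(y_e-x_e)=I_e-x_e\tau_e$.
\end{proof}

\subsection{The multiplier}\label{sec:mult}

We describe convolution operators on $\mathbb R$ by their symbols, marked with a hat, at $s=i\omega$. The derivative $\partial$ has symbol $s$. Let $\cE$ have symbol $\gamma/(s+\gamma)$, and put $\cH=1-\cE$. Then $\partial\cE=\gamma\cH$ and $|\hat\cH|\le\min(1,|\omega|/\gamma)$. With $\|\cdot\|$ the $L^2(\mathbb R)$ norm, Parseval's identity gives
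\[
\|\cH\psi\|^2=\frac\gamma4\int e^{-\gamma|r|}\,\|\psi-\psi(\cdot-r)\|^2dr .
\]
Consequently, for a Lipschitz function $k$,
\begin{equation}\label{lip}
\|\cH k(\psi)\|\le\operatorname{Lip}(k)\,\|\cH\psi\| .
\end{equation}
A \emph{jump operator} has the form $\psi\mapsto\int\mathsf z(r)\big(\psi-\psi(\cdot-r)\big)dr$, with an integrable kernel $\mathsf z\ge0$ on $\mathbb R$.

\begin{lemma}\label{lem:mult}
There are jump operators $\cN$ and $\cG$, with kernels $\mathsf n\ge\mathsf g\ge0$, such that $\cM=\partial+\cN$ has the following properties.
\begin{enumerate}
\item[(i)] $\cM(1-\cP)=\partial+\cG$.
\item[(ii)] $|\hat\cN|\le\pi\alpha\gamma|\hat\cH|$, \ $|\hat\cM\hat\cP|=|s\hat\cP|\le\gamma|\hat\cH|$, \ and $\re\hat\cG\ge\alpha\gamma|\hat\cH|^2$.
\item[(iii)] $\int\mathsf n=2\alpha\gamma$ and $\int\mathsf n(r)|r|^{1-\alpha}dr<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
The law $\nu_\alpha$ has mean $\alpha\gamma$, and Euler's beta integral gives $\int(s+\kappa)^{-1}\nu_\alpha(d\kappa)=s^{\alpha-1}(s+\gamma)^{-\alpha}$. Hence
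\begin{equation}\label{symbol}
1-\hat\cP(s)=\int\frac{s\,\nu_\alpha(d\kappa)}{s+\kappa}=\Big(\frac s{s+\gamma}\Big)^{\alpha},\qquad
\frac1{1-\hat\cP(s)}=\int\frac{s+\gamma}{s+\kappa'}\,\nu_{1-\alpha}(d\kappa').
\end{equation}
Define $\hat\cM(s)=s\,(1-\hat\cP(-s))/(1-\hat\cP(s))$. Then (i) holds with
\[
\hat\cG(s)=\int\kappa\,\frac{s}{s-\kappa}\,\nu_\alpha(d\kappa).
\]
By (\ref{symbol}) and partial fractions,
\[
\hat\cN(s)=\iint\Big[\frac{\kappa'(\gamma-\kappa')}{\kappa+\kappa'}\cdot\frac s{s+\kappa'}+\frac{\kappa(\kappa+\gamma)}{\kappa+\kappa'}\cdot\frac s{s-\kappa}\Big]\nu_\alpha(d\kappa)\,\nu_{1-\alpha}(d\kappa').
\]
The symbols $s/(s\pm\kappa)$ belong to jump operators whose kernels are one-sided exponential probability densities. The first coefficient is nonnegative and the second is at least $\kappa$, so $\mathsf n\ge\mathsf g\ge0$. The coefficients add up to $\gamma+\kappa-\kappa'$, which has mean $2\alpha\gamma$.

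For $\omega>0$ we have $\hat\cM=i\omega e^{-2i\alpha\varphi}$, where $\varphi=\arctan(\gamma/\omega)$. Therefore
\[
|\hat\cN|\le2\alpha\varphi\,\omega\le\pi\alpha\,\omega\sin\varphi=\pi\alpha\gamma|\hat\cH| .
\]
The other two bounds in (ii) hold because $\kappa/|s+\kappa|$ increases with $\kappa$ and $\re\frac s{s-\kappa}=\frac{\omega^2}{\omega^2+\kappa^2}$ decreases with $\kappa$.

Lastly, $\re\hat\cN=\int\mathsf n(r)(1-\cos\omega r)\,dr$ is $O(\min(|\omega|,1))$. Its integral against $|\omega|^{\alpha-2}d\omega$ is thus finite, and is a positive multiple of $\int\mathsf n(r)|r|^{1-\alpha}dr$.
\end{proof}

\subsection{Splicing and preliminary estimates}

The multiplier is not causal, and the trajectory is not known to be square integrable. We therefore splice it into the equilibrium. Fix $T>5$. Let $\chi$ vanish outside $[1,T]$, equal $1$ on $[2,T-1]$, and be linear in between. Until Section \ref{sec:final}, replace each signal $\psi\in\{x_e,q_l,b_e,I_{el}\}$ by $\psi^\star+\chi(\psi-\psi^\star)$, where $I_{el}^\star=x_e^\star\tau_{el}^\star$. Compute $\tau_e,\tau_{el},y_e,V_l,Z_e,J_l$ from the spliced signals, and define $v_l$ by (\ref{balance}). The function $\cD$ always refers to the true trajectory.

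Outside the \emph{seams} $[1,3]\cup[T-1,T+1]$, Lemma \ref{lem:local} and the conditions on $v_l$ in (\ref{queue}) remain valid. On the seams all these quantities are bounded. Each signal differs from a constant by a function in $L^1\cap L^2$. The operators $\partial,\cH,\cN,\cG$ annihilate constants, and their outputs have integral zero. So Parseval's identity and integration by parts apply. Integrals without limits are over $\mathbb R$.

We use two kinds of constants. The letter $K$ denotes a constant that is at most $(2M/\theta)^C$, with $C$ absolute. The symbol $O(\cdot)$ hides a constant that does not depend on $T$ but may depend on everything else.

\begin{lemma}\label{lem:memory}
The function $\beta_e=b_e-\cP f_e(x_e)$ satisfies $\|\dot\beta_e\|=O(1)$ and $\int|\cM\beta_e|=O(1)$.
\end{lemma}
\begin{proof}
The function $\beta_e$ is Lipschitz and vanishes for $t\le1$. On $[2,T-1]$ it has the form $\int_{-\infty}^2p(t-r)\psi(r)\,dr$ with $|\psi|\le1$. On $[T,\infty)$ it has the same form with upper limit $T$. By (\ref{kernel}), $p$ is decreasing and $p(r)=O((1+r)^{-1-\alpha})$. If $\delta(t)$ is the distance from $t$ to $\{1,T\}$, it follows that
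\[
|\beta_e|=O\big((1+\delta)^{-\alpha}\big),\qquad|\dot\beta_e|=O\big((1+\delta)^{-1-\alpha}\big).
\]
Thus $\dot\beta_e$ is bounded in $L^1$ and in $L^2$. Use the first estimate where $\delta\le2|r|$ and the second elsewhere. This gives $\int|\beta_e-\beta_e(\cdot-r)|=O((1+|r|)^{1-\alpha})$. Now apply Lemma \ref{lem:mult}(iii).
\end{proof}

For a family $\psi=(\psi_e)$, put $\|\psi\|_W^2=\sum_e\|\psi_e\|^2/W_e$ and $W\psi=(W_e\psi_e)$. Since $\sum_{e\ni l}W_e\le c_l$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\sum_l\frac1{c_l}\Big\|\sum_{e\ni l}|\psi_e|\Big\|^2\le M\|\psi\|_W^2 .
\end{equation}
Our aim is to bound, uniformly in $T$, the quantity
\[
U^2=\int_0^T\cD+\gamma\|\cH y\|_W^2 .
\]

\begin{lemma}\label{lem:norms}
If $\gamma\le1/K$ for a suitable $K$, then
\begin{align}
\sum_lc_l\|V_l\|^2&\le6\int_0^T\cD+O(1),\label{n1}\\
\|Z\|_W+\|x-y\|_W&\le KU+O(1),\label{n2}\\
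\gamma\|\cH x\|_W+\|W\dot b\|_W+\|W\cN\tau\|_W&\le K\sqrt\gamma\,U+O(1).\label{n3}
\end{align}
\end{lemma}
\begin{proof}
On the true trajectory, $\int_{t-1}^t(2+\dot q_l)\le3$ and $\int_{t-1}^t(a_e+x_e)\le3W_e/\theta$. By (\ref{pinsker}) and Cauchy--Schwarz,
\[
V_l^2\le6\,h(1+\dot q_l|1)^\sharp,\qquad\big((a_e-x_e)^\sharp\big)^2\le\frac{6W_e}\theta\,h(a_e|x_e)^\sharp .
\]
Integrating the first inequality gives (\ref{n1}). Next, $b_e\dot x_e=a_e-x_e-x_e\dot b_e$ on the true trajectory, and $\sum_eW_e(\sum_{l\in e}V_l)^2\le M\sum_lc_lV_l^2$. Together with Lemma \ref{lem:local}, these give
\[
\|Z\|_W+\|x-y\|_W\le K\big(U+\|W\dot b\|_W\big)+O(1).
\]
We also have $\dot b_e=\partial\cP f_e(x_e)+\dot\beta_e$. By Lemma \ref{lem:mult}(ii), (\ref{lip}) and Lemma \ref{lem:memory},
\[
\|W\dot b\|_W\le4\gamma\|\cH x\|_W+O(1),\qquad\gamma\|\cH x\|_W\le\sqrt\gamma\,U+\gamma\|x-y\|_W .
\]
All these norms are finite. For small $\gamma$ we may substitute and absorb, which proves (\ref{n2}) and the first two bounds in (\ref{n3}). For the last, use $\tau_e=W_e/y_e-b_e$ to get
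\[
\|\cN\tau_e\|\le\gamma\|\cH\tau_e\|\le\frac{4\gamma}{W_e}\|\cH y_e\|+\|\dot b_e\| .
\]
\end{proof}

Call a quantity \emph{negligible} if its absolute value is at most $K\sqrt\gamma\,U^2+O(1+U)$. The product of a bound of type (\ref{n2}) and one of type (\ref{n3}) is negligible.

\subsection{The network inequality}

\begin{lemma}\label{lem:network}
Up to a negligible term, $\ \sum_e\int y_e\,\cM\tau_e\ge\frac12\int_0^T\cD$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:entropy}, $\int_0^T\cD=-\sum_e\int x_e\dot b_e+O(1)$. By Lemma \ref{lem:norms}, replacing $x_e$ by $y_e$ makes a negligible change. Also $b_e=W_e/y_e-\tau_e$ and $\int y_e\,\partial(1/y_e)=0$. So, up to a negligible term,
\[
\sum_e\int y_e\dot\tau_e=\int_0^T\cD .
\]
The sum $\sum_e\int(x_e-y_e)\cN\tau_e$ is negligible as well. It remains to show that $\sum_e\int x_e\,\cN\tau_e\ge-\frac12\int_0^T\cD$, up to a negligible term.

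Outside the seams, $(v_l-c_l)\,\cN q_l\ge0$. Indeed, if $v_l<c_l$ then $q_l=0$, and a jump operator is nonpositive at a global minimum. Since $\int\cN q_l=0$, equation (\ref{balance}) gives
\begin{equation}\label{slack}
\sum_e\int x_e\,\cN\tau_e=\sum_l\int(v_l+\dot J_l)\,\cN q_l\ \ge\ \sum_l\int\dot J_l\,\cN q_l-O(1).
\end{equation}
Let a bar denote the average over $[t-1,t]$. Both $|\partial\bar q_l|$ and $|q_l-\bar q_l|$ are at most $V_l$. Hence
\begin{equation}\label{Nq}
\|\cN q_l\|\le\pi\alpha\gamma\|\cH q_l\|\le\pi\alpha\big(\|\partial\bar q_l\|+\gamma\|q_l-\bar q_l\|\big)\le2\pi\alpha\|V_l\| .
\end{equation}
Put $\tilde J_l=J_l-\sum_{e\ni l}(\cE x_e)\bar\tau_{el}$. Then $\dot J_l=A_l+B_l+\partial\tilde J_l$, where
\[
A_l=\sum_{e\ni l}(\cE x_e)\,\partial\bar\tau_{el},\qquad B_l=\gamma\sum_{e\ni l}(\cH x_e)\,\bar\tau_{el}.
\]
We estimate the three contributions to (\ref{slack}).

\emph{The term $A_l$.} Let $J_l^\circ$ denote the unspliced $J_l$. Then
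\[
\sum_{e\ni l}x_e\le c_l+\chi\dot J_l^\circ=c_l+\partial(\chi J_l^\circ)-\dot\chi J_l^\circ .
\]
Applying $\cE$ and using $0\le J_l^\circ\le c_l$, we get $\sum_{e\ni l}\cE x_e\le(1+2\gamma)c_l\le2c_l$. Since $|\partial\bar\tau_{el}|\le\sum_{k\in e}V_k$, at every time
\[
\sum_l\frac{A_l^2}{c_l}\le2M\sum_l\sum_{e\ni l}\cE x_e\sum_{k\in e}V_k^2\le4M^2\sum_kc_kV_k^2 .
\]
By (\ref{Nq}) and (\ref{n1}),
\[
\sum_l\int|A_l\,\cN q_l|\le4\pi\alpha M\sum_lc_l\|V_l\|^2\le24\pi\alpha M\int_0^T\cD+O(1).
\]
Our choice of $\alpha$ gives $24\pi\alpha M<\frac12$.

\emph{The term $B_l$.} Its contribution is negligible by (\ref{cs}), (\ref{n3}), (\ref{Nq}) and (\ref{n1}).

\emph{The term $\partial\tilde J_l$.} We have
\[
\tilde J_l=\sum_{e\ni l}\big[(I_{el}-x_e\tau_{el})+x_e(\tau_{el}-\bar\tau_{el})+(\cH x_e)\bar\tau_{el}\big].
\]
So $|\tilde J_l|\le K\sum_{e\ni l}(Z_e+|\cH x_e|)$ outside the seams. Write $\psi^\flat(t)=\sup_{[t-1,t]}|\psi|$. Clearly $Z_e^\flat(t)\le Z_e(t)+Z_e(t-1)$. Since $\partial\cH x_e=\dot x_e-\gamma\cH x_e$, we also have $(\cH x_e)^\flat\le2(\cH x_e)^\sharp+Z_e$. By (\ref{cs}) and Lemma \ref{lem:norms},
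\[
\Big(\sum_l\|\tilde J_l^\flat\|^2/c_l\Big)^{1/2}\le KU/\sqrt\gamma+O(1).
\]
Integration by parts and $\int\mathsf n=2\alpha\gamma$ give
\[
\Big|\int\partial\tilde J_l\;\cN q_l\Big|\le\int\tilde J_l^\flat\,(\cN\dot q_l)^\sharp\le4\alpha\gamma\,\|\tilde J_l^\flat\|\,\|V_l\| .
\]
The sum over $l$ is negligible by (\ref{n1}).
\end{proof}

\subsection{The user inequality}

\begin{lemma}\label{lem:user}
Up to a negligible term, $\ \sum_e\int y_e\,\cM\tau_e\le-\alpha\theta^2\gamma\|\cH y\|_W^2$.
\end{lemma}
\begin{proof}
Drop the index $e$. From $\tau=W/y-b$ we obtain
\[
\tau=m(y)+(1-\cP)f(y)+\cP\big(f(y)-f(x)\big)-\beta .
\]
The last term contributes $O(1)$, by Lemma \ref{lem:memory}. By Lemma \ref{lem:mult}(ii), the third contributes at most $4\gamma\|\cH y\|\,\|x-y\|/W$, whose sum over users is negligible. We have $\int y\,\partial k(y)=0$ for every Lipschitz $k$. So, by Lemma \ref{lem:mult}(i), the first two terms contribute $\int y\,\cN m(y)+\int y\,\cG f(y)$.

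Since $y$ equals one constant outside a compact set, translation invariance of the integral gives, for each $r$,
\[
\int y(t)\big[k(y(t))-k(y(t-r))\big]dt=\int\!\!\int_{y(t)}^{y(t+r)}\big[k(a)-k(y(t))\big]\,da\,dt .
\]
The inner integral is linear in $k$, and is nonpositive when $k$ is nonincreasing. For $k=m$ we may therefore lower the kernel $\mathsf n$ to $\mathsf g$ and obtain an upper bound. For $k(a)=m(a)+f(a)=W/a$, the inner integral is at most $-\frac{\theta^2}{2W}(y(t+r)-y(t))^2$. Hence
\[
\int y\,\cN m(y)+\int y\,\cG f(y)\le-\frac{\theta^2}{2W}\int\mathsf g(r)\,\|y(\cdot+r)-y\|^2dr\le-\frac{\alpha\theta^2\gamma}{W}\|\cH y\|^2 .
\]
The last step is Parseval's identity with $\re\hat\cG\ge\alpha\gamma|\hat\cH|^2$.
\end{proof}

\subsection{Convergence analysis}\label{sec:final}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Lemmas \ref{lem:network} and \ref{lem:user} give
\[
\alpha\theta^2U^2\le K\sqrt\gamma\,U^2+O(1+U).
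\]
Choose $C_0$ so large that Lemma \ref{lem:norms} applies and $K\sqrt\gamma\le\alpha\theta^2/2$. Then $U$ is bounded uniformly in $T$.

Return to the true trajectory. By (\ref{n2}), $Z_e\in L^2(3,\infty)$. As $Z_e$ is Lipschitz, it tends to zero. Hence $x_e-y_e\to0$, and the variation of $x$ and $q$ over intervals of any fixed length tends to zero.

Let $(\hat x,\mu)$ be a limit point of $(x(t),q(t))$. Average (\ref{balance}) over longer and longer intervals starting at the corresponding times. Since $J_l$ is bounded, we get $\sum_{e\ni l}\hat x_e\le c_l$, with equality if $\mu_l>0$. The pair $(x^\star,\mu^\star)$ has the same property, so $\sum_l(\mu_l-\mu_l^\star)\sum_{e\ni l}(\hat x_e-x_e^\star)\ge0$. Thus
\begin{equation}\label{monotone}
\liminf_{t\to\infty}\ \sum_e(\tau_e-\tau_e^\star)(y_e-x_e^\star)\ge0 .
\end{equation}

Define the continuous nonnegative functions
\[
\Gamma(y)=\sum_e\big(m_e(x_e^\star)-m_e(y_e)\big)(y_e-x_e^\star),\qquad
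\Phi(y)=-\sum_e\int_{x_e^\star}^{y_e}(a-x_e^\star)f_e'(a)\,da .
\]
Both vanish at $x^\star$, and $\Gamma$ vanishes nowhere else. Since $f_e'\le0$,
\[
\sum_e(y_e-x_e^\star)\big(f_e(y_e)-f_e(y_e')\big)\le\Phi(y')-\Phi(y)\qquad\text{for all }y,y'.
\]
Set $y(t)=x^\star$ for $t<0$. Because $p$ is a probability density, $b_e=\cP f_e(y_e)+o(1)$, and so $\tau_e=m_e(y_e)+(1-\cP)f_e(y_e)+o(1)$. Substituting in (\ref{monotone}) gives
\begin{equation}\label{last}
\Gamma(y(t))\le\cP[\Phi(y)](t)-\Phi(y(t))+o(1).
\end{equation}
Let $\bar\Phi=\limsup\Phi(y(t))$, attained along $t_j\to\infty$. We have $\limsup\cP[\Phi(y)]\le\bar\Phi$, so (\ref{last}) gives $\Gamma(y(t_j))\to0$. Hence $y(t_j)\to x^\star$ and $\bar\Phi=0$. Now (\ref{last}) gives $\Gamma(y(t))\to0$. Therefore $y$ and $x$ tend to $x^\star$. It follows that $b_e\to b_e^\star$ and $\tau_e=W_e/y_e-b_e\to\tau_e^\star$.
\end{proof}

\section{Speed of Response}\label{sec:speed}

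We first compute the response of Algorithm \ref{alg}, at an equilibrium where $w$ is twice differentiable and $\theta<b<\rho$. Linearizing $W=bx+\int_{t-R}^tx$ gives
\[
\frac\tau{\eta(s)}=b+\frac{1-e^{-s\tau}}s-\hat\cP(s)\Big(b+\tau-\frac\tau{\eta_0}\Big).
\]
For real $s>0$ the right side is positive, because $\hat\cP(s)\le1/(1+s\tau)$. By (\ref{symbol}) it is at most $(b+\tau)(s/\gamma)^\alpha+\tau/\eta_0$. So
\[
T_\eta\le\gamma^{-1}\big(\eta_0(1+b/\tau)\big)^{160M}.
\]
We now show that exponential growth in $M$ is necessary, and find its rate.

\subsection{The linearized network}

Links with spare capacity do not affect small perturbations. Consider perturbations $\delta q_l=\hat q_le^{st}$ of the busy links. Suppose that in equilibrium the data of user $e$ reaches the busy links $l_{e1},l_{e2},\dots$ of its route at times $t_{e1}<t_{e2}<\cdots$ after it is sent. Put $z_{e0}=0$,
\[
z_{ej}=\sum_{i\le j}\hat q_{l_{ei}}e^{st_{ei}},\qquad L_e(s)=\frac{e^{-s\tau_e}\eta_e(s)}{s\tau_e},
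\]
and let $z_e$ be the last of the sums $z_{ej}$.

Data sent at time $t$ suffers the extra delay $z_{ej}e^{st}$ in its first $j$ queues. The user sees the total one round trip later. By (\ref{response}), the cumulative amount sent by time $t$ changes by $-x_eL_ez_ee^{st}$. The cumulative departures of user $e$ from $l_{ej}$, at the time when that data would leave in equilibrium, therefore change by $-x_e(z_{ej}+L_ez_e)e^{st}$. A busy link emits data at a constant total rate. So the modes are the nonzero solutions $\hat q$ of
\begin{equation}\label{modes}
\sum_{(e,j):\,l_{ej}=l}x_e\,e^{-st_{ej}}\big(z_{ej}+L_e(s)z_e\big)=0\qquad\text{for every busy link }l .
\end{equation}

\subsection{The lower bound}

Take a prime $n>M$ and a ring of $n$ links, each of capacity $Mx$. User $e\in\mathbb Z_n$ traverses links $e,e+1,\dots,e+M-1$, and each leg has delay $d/(M+1)$. There is an equilibrium in which every rate is $x$ and every queueing delay is $\lambda/M$. Since $n$ is prime, the routing matrix is nonsingular, so the operating point determines these delays.

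One hop takes time $\Delta=\lambda/M+d/(M+1)$, and $(M-1)\Delta<\tau$. Let $\xi^n=1$, $\hat q_l=\xi^l$ and $\zeta=\xi e^{s\Delta}$. Then (\ref{modes}) reduces to $\Pi_{-L(s)}(\zeta)=0$, where $\Pi_\Lambda$ is the polynomial
\begin{gather*}
\Pi_\Lambda(\zeta)=\zeta^{M-1}\big(Q(\zeta)-\Lambda P(\zeta)P(1/\zeta)\big),\\
P(\zeta)=\sum_{k=0}^{M-1}\zeta^k,\qquad Q(\zeta)=\sum_{k=0}^{M-1}(M-k)\zeta^{-k}.
\end{gather*}
Put $\Lambda_M=\frac12\big(1+M\sin^2\frac\pi{2M}\big)$. Then $\Lambda_M\le7/8$ for $M\ge3$, and $\Lambda_M\to1/2$. The next lemma is proved in \ref{app:roots}.

\begin{lemma}\label{lem:roots}
There is an open set $\Omega\subset\{\re\Lambda>1/2\}$ that contains the sector $\{|\arg(\Lambda-\Lambda_M)|<\pi/2-\pi/M\}$ and has the following property. For every $\Lambda\in\partial\Omega$, the polynomial $\Pi_\Lambda$ has at least $M$ roots in the closed unit disc.
\end{lemma}

\begin{lemma}\label{lem:sector}
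If all these rings are linearly stable, then $L$ has no poles in $\re s>0$, and $|\arg(1+L(s)/\Lambda_M)|<\pi/2+\pi/M$ there.
\end{lemma}
\begin{proof}
As $s\to+\infty$, causality gives $|L(s)|\le e^{-s\tau+o(s)}$. Since $(M-1)\Delta<\tau$, it follows that $\zeta^{1-M}\Pi_{-L(s)}(\zeta)\to M$ uniformly on the circle $|\zeta|=e^{s\Delta}$. By Rouch\'e's theorem, for large real $s$ exactly $M-1$ roots lie inside this circle.

Suppose $\Pi_{-L(s)}(\xi e^{s\Delta})=0$ for some $|\xi|=1$ and $\re s>0$. As a function of $s$, the left side is not identically zero, by the preceding paragraph. By Hurwitz's theorem, the zero persists when $\xi$ is moved to a nearby root of unity of large prime order. That ring would be unstable. So no root ever lies on the circle $|\zeta|=e^{\Delta\re s}$.

The half-plane with the poles of $L$ removed is connected. Hence exactly $M-1$ roots lie inside that circle for every such $s$. The radius exceeds $1$, so Lemma \ref{lem:roots} shows that $-L(s)\notin\partial\Omega$. For large real $s$, $-L(s)$ lies outside $\Omega$, and by connectedness it always does.

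Thus $L$ omits a sector and has no poles. The function $1+L/\Lambda_M$ maps into the closed sector $|\arg|\le\pi/2+\pi/M$. It is nonconstant, so it maps into the interior.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:speed}(a)]
By Lemma \ref{lem:sector}, $\Psi=(1+L/\Lambda_M)^{M/(M+2)}$ has positive real part. So $B=(\Psi-1)/(\Psi+1)$ satisfies $|B|<1$, and $|B(s)|\le e^{-s\tau+o(s)}$ as $s\to+\infty$.

Fix $0<\tau'<\tau$ and $\epsilon>0$. The function $e^{s\tau'}B(s+\epsilon)$ has exponential type in $\re s\ge0$. It is bounded on the positive real axis, and bounded by $1$ on the imaginary axis. Apply the Phragm\'en--Lindel\"of principle to the two quadrants and then to the half-plane: the function is bounded by $1$. Letting $\epsilon\to0$ and $\tau'\to\tau$ gives $|B(s)|\le e^{-\tau\re s}$.

For real $s$ and $\sigma=s\tau$, this says that $\Psi(s)\le\coth(\sigma/2)$, that is,
\begin{equation}\label{etabound}
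\eta(s)\le\Lambda_M\,\sigma e^\sigma\Big(\coth^{1+2/M}\frac\sigma2-1\Big).
\end{equation}
For $\sigma\le1$ we have $\sigma\coth(\sigma/2)\le2.17$, and so
\[
\eta(s)\le\tfrac78\,e\,(2.17)^{5/3}\sigma^{-2/M}\le9\,\sigma^{-2/M}.
\]
Hence $T\ge\tau$ and $\eta(1/T)\ge\eta_0/2$ force $T\ge\tau(\eta_0/18)^{M/2}$.

If (\ref{etabound}) holds for arbitrarily large $M$, then $\eta(s)\le\sigma/(1-e^{-\sigma})$, which is the response of a fixed window. Letting $s\downarrow0$ gives $\eta_0\le1$.
\end{proof}

\subsection{A nearly matching protocol}

\begin{proof}[Proof of Theorem \ref{thm:speed}(b)]
Let $\alpha=2/(M+2)$ and $\varphi=\pi/(M+2)$. Let $\cP_e$ be the filter (\ref{kernel}) with parameters $\alpha$ and $\gamma_e=\alpha/(2\tau_e)$. User $e$ sends at the unique rate $x_e(t)$ that solves
\[
w_e'(x_e)-(R_e-d_e)=5\tau_e\,(\log x_e-\cP_e\log x_e).
\]
By (\ref{symbol}), its response satisfies
\[
\frac1{\eta_e(s)}=\frac1{\eta_{0,e}}+5\Big(\frac s{s+\gamma_e}\Big)^\alpha .
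\]
We have $\eta_e(s)\ge\eta_{0,e}/2$ once $5(s/\gamma_e)^\alpha\le1/\eta_{0,e}$, which gives the stated response time.

To prove stability, replace each $L_e$ in (\ref{modes}) by $gL_e$ with $0<g\le1$. Suppose there is a mode with $\re s\ge0$, $s\ne0$. By conjugation we may take $\operatorname{Im}s\ge0$. Multiply equation $l$ by $\overline{\hat q_l}$ and add:
\begin{equation}\label{form}
\sum_ex_e\sum_je^{-2t_{ej}\re s}\,\overline{(z_{ej}-z_{e,j-1})}\,\big(z_{ej}+gL_ez_e\big)=0 .
\end{equation}
Below, $C$ and $\delta$ are positive constants that do not depend on $g$ or $s$.

\emph{Large $s$.} We have
\[
2\re\,\overline{(z_{ej}-z_{e,j-1})}\,z_{ej}=|z_{ej}-z_{e,j-1}|^2+|z_{ej}|^2-|z_{e,j-1}|^2 .
\]
The exponential weights are nonincreasing in $j$. So, by summation by parts, the part of (\ref{form}) without $g$ has real part at least $\frac12\sum_lc_l|\hat q_l|^2$. The other part has modulus at most $Cg|\hat q|^2/|s|$, since $|\eta_e|\le\eta_{0,e}$ and $t_{ej}\le\tau_e$. Hence $|s|\le Cg$.

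\emph{Imaginary $s$.} For real $a_1,\dots,a_k$, the top eigenvalue of a path gives $\sum_{j\ge2}a_{j-1}a_j\le\cos\frac\pi{k+1}\sum_ja_j^2$. Apply this to $a_j=|z_{ej}|$, and again with the extra entry $|z_e|/2$ appended. As there are at most $M$ entries before appending, we obtain
\begin{equation}\label{path}
\re\Big[e^{i\varphi}\sum_j\overline{(z_{ej}-z_{e,j-1})}\,z_{ej}\Big]\ge\max\Big\{\delta\sum_j|z_{ej}|^2,\ \tfrac14|z_e|^2\Big\}.
\end{equation}
For $s=i\omega$ with $\omega>0$,
\[
\re\big(e^{i\varphi}L_e\big)=|\eta_e|\,\frac{\sin(\psi-\omega\tau_e)}{\omega\tau_e},\qquad\psi=\varphi+\arg\eta_e\in\Big[\alpha\arctan\frac\omega{\gamma_e},\ \varphi\Big].
\]
If $\omega\le\gamma_e$, then $\psi\ge\alpha\omega/(2\gamma_e)=\omega\tau_e$, and this real part is nonnegative. If $\omega>\gamma_e$, it is at least $-|\eta_e|\ge-2^{\alpha/2}/5>-1/4$. By (\ref{path}), $e^{i\varphi}$ times the left side of (\ref{form}) has positive real part, a contradiction.

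\emph{Small $s$.} For small $s$ in the closed first quadrant, $\re(e^{i\varphi}L_e)\ge\delta/|s|$ and $|L_e|\le C/|s|$. Let $r_e^2=\sum_j|z_{ej}|^2$. With the exponential weights replaced by $1$, the inner sum in (\ref{form}), multiplied by $e^{i\varphi}$, has real part at least $\delta r_e^2+\delta g|z_e|^2/|s|$. The replacement causes an error of at most $C|s|r_e^2+Cg\,r_e|z_e|$. So there is no mode with $|s|\le s_0$, for some $s_0>0$ independent of $g$.

The zeros of the determinant of (\ref{modes}) in $\re s>0$ thus stay in a fixed half-annulus and never meet its boundary. By the argument principle their number does not depend on $g$. There are none when $Cg<s_0$, and hence none when $g=1$.
\end{proof}

\section{Conclusion}\label{sec:concl}

A fixed mixture of constant step sizes can replace a decreasing step size. It gives an end-to-end, time-invariant algorithm that solves the system problem globally on FIFO networks of any topology, with gains that depend only on $M$, $\theta$ and $\rho$. Linear stability on all such networks requires a response time of about $\tau\eta_0^{M/2}$, up to factors $e^{O(M)}\eta_0$. This cost does not appear in models where all links see the source rates.

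The results have limits. The model is a lossless fluid model in which acknowledgements do not queue and users know their propagation delays. Theorem \ref{thm:global} needs a rough prior estimate of each rate, and gives no rate of convergence. Its exponent $160M$ is far from the exponent $M/2+1$ that suffices for linear stability, and we do not know whether global convergence is possible with the latter. Theorem \ref{thm:speed} concerns the linearization and does not bound the amplitude of the resulting oscillations. It leaves open how much faster a protocol can be if small persistent oscillations are acceptable.

\appendix
\section{Proof of Lemma \ref{lem:roots}}\label{app:roots}

Write $\zeta=e^{2i\vartheta}$ with $|\vartheta|\le\pi/2$. Summing the trigonometric series gives
\begin{gather*}
P(\zeta)P(1/\zeta)=|P|^2=\frac{\sin^2M\vartheta}{\sin^2\vartheta},\qquad2Q=|P|^2+M-iMG(\vartheta),\\
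G(\vartheta)=\frac2M\sum_{k=1}^{M-1}(M-k)\sin2k\vartheta=\cot\vartheta-\frac{\sin2M\vartheta}{2M\sin^2\vartheta}.
\end{gather*}
A zero of $P$ is never a root of $\Pi_\Lambda$, since $\re Q>0$. Any other point of the circle is a root exactly when $\Lambda=\Lambda(\vartheta)$, where
\[
2\Lambda(\vartheta)-1=H(\vartheta)\big(1-iG(\vartheta)\big),\qquad H(\vartheta)=\frac{M\sin^2\vartheta}{\sin^2M\vartheta}.
\]
The function $G$ is odd and $G'(0)>0$. It is positive on $(0,\pi/2)$, because $|\sin2M\vartheta|<M\sin2\vartheta$ there. The function $H$ is even. It has positive derivative on $(0,\pi/M)$, because $M\cot M\vartheta<\cot\vartheta$, and it tends to infinity at $\pi/M$. So $\vartheta\mapsto\Lambda(\vartheta)$ is injective on $(-\pi/M,\pi/M)$, with nonzero derivative. Its image is the boundary of the open set
\[
\Omega=\big\{\Lambda:\ 2\Lambda-1=H(\vartheta)(1+it),\ \ 0<\vartheta<\pi/M,\ \ |t|<G(\vartheta)\big\}.
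\]

For $\pi/(2M)\le\vartheta<\pi/M$ we have $\sin2M\vartheta\le0$, and hence
\begin{equation}\label{mainbranch}
G(\vartheta)>\cot(\pi/M).
\end{equation}
Since $2\Lambda_M-1=H(\pi/(2M))$, the set $\Omega$ contains the stated sector.

For $\pi/M\le\vartheta\le\pi/2$ we have $-\sin2M\vartheta\le2M(\vartheta-\pi/M)$. Therefore
\[
0\le G(\vartheta)\le\cot\vartheta+\frac{\vartheta-\pi/M}{\sin^2\vartheta}\le\cot\frac\pi M,\qquad H(\vartheta)\ge M\sin^2\frac\pi M>H\Big(\frac\pi{2M}\Big).
\]
Comparison with (\ref{mainbranch}) shows that $\Lambda(\pm\vartheta)\notin\partial\Omega$ for these $\vartheta$.

Consequently, for $|\vartheta|<\pi/M$, the only root of $\Pi_{\Lambda(\vartheta)}$ on the unit circle is $e^{2i\vartheta}$. It is simple because $\Lambda'(\vartheta)\ne0$. By continuity of roots, the number of roots in the closed unit disc is the same for all such $\vartheta$.

It remains to consider $\Lambda(0)=(M+1)/(2M)$. Take a real $\Lambda$ with $\Lambda(0)<\Lambda<1$. The closed curve $\vartheta\mapsto Q-\Lambda|P|^2$ is positive at $\vartheta=\pm\pi/2$ and negative at $\vartheta=0$. It lies in the upper half-plane for $-\pi/2<\vartheta<0$ and in the lower half-plane for $0<\vartheta<\pi/2$. Its winding number about $0$ is $1$, so $\Pi_\Lambda$ has $M$ roots in the open disc. Letting $\Lambda\downarrow\Lambda(0)$ leaves at least $M$ roots in the closed disc. \hfill$\blacksquare$

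\end{document}
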